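\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\D}{\mathcal D}
\newcommand{\cl}{\mathcal T(\alpha_1,\alpha_2)}

\title{\Large\bf On the exact storage cost of long steps in stationary
inertial-like methods for null point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inertial-like method of Tang and Zhang applies the forward-backward
operator to an average of two stored vectors, with a step $\tau<2\gamma$,
where $\gamma$ is the cocoercivity constant. We determine how long the step
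can be in any method that stores $d$ vectors, combines them linearly with
constant real coefficients, and uses the problem only through one evaluation
of the forward-backward operator, with fixed step, per iteration. Some method
of this kind converges weakly on all solvable maximal monotone plus
$\gamma$-cocoercive problems if and only if
\[
\tau<\frac{\gamma}{\sin^2\frac{\pi}{4d+2}} .
\]
One vector gives the known bound $4\gamma$, and two give $(6+2\sqrt5)\gamma$.
More generally, we find the least number of stored vectors, in the same model,
for compositions of two conically averaged operators whose constants satisfy
$1/\alpha_1+1/\alpha_2>2$. Outside the known range $\alpha_1\alpha_2<1$, it is
the least integer greater than an explicit ratio of elliptic integrals. The
lower bound comes from a chain of discs in the range of a rational function,
and it is attained by a convex combination of $d$ running averages.

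\vskip.2in\noindent
{\em Mathematics Subject Classification:} 47H05; 47H09; 65K10; 30C15.

\noindent{\em Keywords:} null point problems; inertial-like methods;
conically averaged operators; storage lower bounds.
\end{abstract}

\section{Introduction}

Throughout, $H$ is a real Hilbert space. We use three kinds of operators.

(1) $A:H\to2^H$ is {\it maximal monotone} if $\langle x-y,u-v\rangle\ge0$
whenever $u\in Ax$ and $v\in Ay$, and no proper extension of $A$ has this
property.

(2) $B:H\to H$ is {\it $\gamma$-cocoercive}, $\gamma>0$, if
$\langle Bx-By,x-y\rangle\ge\gamma\|Bx-By\|^2$ for all $x,y$.

(3) $T:H\to H$ is {\it conically $\alpha$-averaged}, $\alpha>0$, if
$T=(1-\alpha)I+\alpha N$ with $N$ nonexpansive. Values $\alpha>1$ are allowed.

For $A$ and $B$ as in (1) and (2), the {\it null point problem} asks for a
point of
\begin{equation}\label{eq:problem}
\Omega=\{x\in H:\ 0\in(A+B)x\}.
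\end{equation}
With the resolvent $J^A_\tau=(I+\tau A)^{-1}$, the {\it forward-backward
operator} with step $\tau>0$ is
\begin{equation}\label{eq:T}
T=J^A_\tau(I-\tau B).
\end{equation}
The following facts are standard \cite{BC}.

{\bf Fact 1:} The set $\Fix T$ of fixed points of \eqref{eq:T} equals $\Omega$
for every $\tau>0$.

{\bf Fact 2:} As $A$ and $B$ vary, $J^A_\tau$ runs through exactly the
conically $\frac12$-averaged operators, and $I-\tau B$ through exactly the
conically $\frac{\tau}{2\gamma}$-averaged operators.

If $\Omega\neq\emptyset$ and $\tau<2\gamma$, the iteration $x_{n+1}=Tx_n$
converges weakly. Many variants keep more than the current iterate. Alvarez and
Attouch \cite{AA} added an inertial term to the proximal point method, and
Combettes and Glaudin \cite{CG} treated affine combinations of past iterates
for averaged operators. Tang and Zhang \cite{TZ} proposed the {\it
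inertial-like} method, which for constant parameters reads
\begin{equation}\label{eq:TZ}
w_n=x_{n-1}+\theta(x_n-x_{n-1}),\qquad x_{n+1}=Tw_n,
\end{equation}
with $\theta\in[0,1]$ and $\tau<2\gamma$. Since \eqref{eq:TZ} interpolates
instead of extrapolating, no summability of $\|x_n-x_{n-1}\|^2$ has to be
assumed. (The value $\theta=0$ must be excluded: for $A=B=0$ the iterates then
alternate between $x_0$ and $x_1$.)

Interpolation can also lengthen the step. If $\alpha_1\alpha_2<1$, the
composition of a conically $\alpha_1$-averaged and a conically
$\alpha_2$-averaged operator is conically averaged; see Bartz, Dao and Phan
\cite{BDP} and Giselsson and Moursi \cite{GM}. Hence the relaxed iteration
\begin{equation}\label{eq:KM}
y_{n+1}=y_n+\theta(Ty_n-y_n)
\end{equation}
converges for $\tau<4\gamma$ and small $\theta>0$; see also \cite{G,AT}. To our
knowledge this is the largest published range for methods that use only
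\eqref{eq:T} and apply to all pairs $A,B$. For $\tau>4\gamma$ the operator
$I-T$ need not be monotone, and every step of \eqref{eq:KM} may lead away from
the solution (Example 5.1). Iteration \eqref{eq:KM} stores one vector, whereas
\eqref{eq:TZ} stores two. This suggests the following question.

\vskip1mm
{\bf Question 1.1} How long can the step be if the two stored vectors of
\eqref{eq:TZ} are used in the best possible way? What is the answer for $d$
stored vectors?
\vskip1mm

We answer it exactly for {\it stationary} methods. These evaluate $T$ once per
iteration, have no other access to $A$ and $B$, and otherwise form linear
combinations with constant real coefficients (Algorithm 3.1). Some stationary
method with $d$ stored vectors converges weakly on all solvable problems
\eqref{eq:problem} if and only if
\begin{equation}\label{eq:lambdad}
\frac\tau\gamma<\lambda_d:=\frac1{\sin^2\frac{\pi}{4d+2}} .
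\end{equation}
Thus $\lambda_1=4$, $\lambda_2=6+2\sqrt5\approx10.47$,
$\lambda_3\approx20.20$, and $\lambda_d\sim16d^2/\pi^2$. This is Theorem
\ref{th:FB}. It is a case of Theorem \ref{th:main}, which gives the least
storage for compositions of two conically averaged operators with
$\alpha_1\alpha_2\ge1$ and $1/\alpha_1+1/\alpha_2>2$.

Storage lower bounds in splitting are known from the work of Ryu \cite{R} and
Malitsky and Tam \cite{MT}; see also \cite{ACGN}. There the storage is forced
by the number of operators, whereas here it is forced by the step. The study of
averages of past iterates through the image of the unit disc is familiar from
delayed feedback control \cite{DKKS}, where it gives local stability. Products
of discs were used in \cite{HRY} to show that averagedness constants are tight,
and their relation to Cartesian ovals is described in \cite{FMR}. Our
convergence proof uses a multiplier of the type of Zames and Falb
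\cite{ZF,SK}, a tool brought to optimization in \cite{LRP}. Several averages
with different time scales are combined, for another purpose, in \cite{LSZG}.
The main new step here is to identify the least storage with the length of a
chain of discs, and to compute this length.

Section 2 contains the tools. Section 3 proves the lower bound and the matching
convergence theorem. Section 4 applies them to forward-backward and
Douglas--Rachford splitting, and Section 5 gives explicit examples.

\section{Preliminaries}

We write $\rightharpoonup$ for weak convergence, $\mathbb D$ for the open unit
disc and $\mathbb T$ for the unit circle with its normalized measure. For real
$s,t$, the closed disc whose diameter joins $s$ and $t$ is
\[
\D[s,t]=\{\nu\in\mathbb C:\ \re\big((s-\nu)(t-\bar\nu)\big)\le0\}.
\]

For a sequence $W=(W_n)_{n\ge0}$ in $H$ we put $W_n=0$ for $n<0$ and
$\|W\|^2=\sum_n\|W_n\|^2$. The sequence $\Pi_KW$ equals $W$ up to index $K$ and
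vanishes afterwards. If $\|W\|<\infty$, then $\widehat W(u)=\sum_nW_nu^n$ is a
square integrable function on $\mathbb T$ with values in the complexification
of $H$. A function $F(u)=\sum_jF_ju^j$ with real coefficients, holomorphic near
$\overline{\mathbb D}$, acts by $(FW)_n=\sum_{j=0}^nF_jW_{n-j}$. This action is
causal, that is, $\Pi_KF=\Pi_KF\Pi_K$. For square summable $W$, Parseval's
identity gives $\|FW\|^2=\int_{\mathbb T}|F|^2\|\widehat W\|^2$.

\begin{definition}
The class $\cl$ consists of all operators $T=T_2T_1$, on all real Hilbert
spaces, such that $T_i$ is conically $\alpha_i$-averaged and
$\Fix T\ne\emptyset$.
\end{definition}

\begin{remark}\label{rem:known}
The class grows with $\alpha_1$ and $\alpha_2$. If $\alpha_1\alpha_2<1$, all
its members are conically $\alpha$-averaged with
$\alpha=(\alpha_1+\alpha_2-2\alpha_1\alpha_2)/(1-\alpha_1\alpha_2)$
\cite[Theorem 4.2]{GM}. For $0<\theta<1/\alpha$, the Krasnosel'ski\u\i--Mann
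theorem \cite{BC} then shows that $y_n$ and $Ty_n$ in \eqref{eq:KM} converge
weakly to a fixed point.
\end{remark}

\begin{lemma}[Opial \cite{O}]\label{lem:opial}
Let $\emptyset\ne S\subset H$. If $\lim_n\|x_n-z\|$ exists for all $z\in S$,
and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$
converges weakly to a point of $S$.
\end{lemma}

The next lemma is the source of the lower bound.

\begin{lemma}\label{lem:chain}
Let $P$ be a real rational function of degree $k$ with no pole in
$\overline{\mathbb D}$, and let $P(0)=0$ and $P(1)=1$. There are real numbers
$\xi_0=1,\xi_1,\dots,\xi_k$, at least one of them negative, such that
\[
\D[\xi_j,\xi_{j+1}]\subset P(\overline{\mathbb D}),\qquad 0\le j<k .
\]
\end{lemma}

\begin{proof}
Write $P\big(\frac{1-s}{1+s}\big)=a(s)/m(s)$ in lowest terms, where
$a=\sum a_js^j$ and $m=\sum m_js^j$ are real and $m$ is monic. This function
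has no pole in $\{\re s\ge0\}\cup\{\infty\}$. So $m$ has degree $k$ and its
zeros lie in $\{\re s<0\}$, which gives $m_0,\dots,m_k>0$. Put
$\xi_j=a_j/m_j$. Then $\xi_0=P(1)=1$ and $\sum_jm_j\xi_j=m(1)P(0)=0$, so some
$\xi_j$ is negative.

Let $\nu\notin P(\overline{\mathbb D})$. Then $a-\nu m$ also has degree $k$ and
all its zeros in $\{\re s<0\}$. By the Gauss--Lucas theorem, the zeros $s_l$ of
$g=(a-\nu m)^{(j)}$, $0\le j<k$, lie in the same half-plane. Therefore
\[
\frac{(j+1)m_{j+1}}{m_j}\cdot\frac{\xi_{j+1}-\nu}{\xi_j-\nu}
=\frac{g'(0)}{g(0)}=-\sum_l\frac1{s_l}
\]
has positive real part. This means that $\nu\notin\D[\xi_j,\xi_{j+1}]$.
\end{proof}

The following lemma supplies the multiplier. The two sign computations in its
proof are elementary forms of ideas of Kaluza \cite{K} and Vigon \cite{V}, and
the final truncation is a standard argument of multiplier theory.

\begin{lemma}\label{lem:mult}
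Let $f(u)=\sum_{i=1}^d\frac{p_i\theta_i}{1-(1-\theta_i)u}$ with $p_i>0$,
$\sum_ip_i=1$ and $0<\theta_i<1$. Then $G=f^{-1/2}$ and $1/G$ are holomorphic
near $\overline{\mathbb D}$. If $N:H\to H$ is nonexpansive, $N0=0$, and
$U_n=NW_n$ for an arbitrary sequence $W$, then
\begin{equation}\label{eq:mult}
\|\Pi_KGU\|\le\|\Pi_KGW\|\qquad\text{for all }K\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\re f>0$ on $\overline{\mathbb D}$, so the principal square root gives
the first claim. After merging terms we may assume that the $\theta_i$ are
distinct. The poles of $f$ lie in $(1,\infty)$, and $f'>0$ at all other real
points. So $f$ has one zero $u_l>1$ between any two consecutive poles, and
these $d-1$ zeros are all its finite zeros. Moreover $uf(u)$ has a negative
limit at infinity. Thus, for some $\beta>0$,
\[
\frac1{f(u)}=\mathrm{const}-\beta u+\sum_l\frac1{f'(u_l)(u-u_l)}
=a_0-\sum_{j\ge1}a_ju^j,\qquad a_1\ge a_2\ge\dots\ge0,
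\]
and $a_0-\sum_{j\ge1}a_j=1/f(1)=1$. For $k\ge1$, the Fourier coefficients of
$|f|^{-2}$ with indices $\pm k$ equal
\[
-a_0a_k+\sum_{j\ge1}a_ja_{j+k}\le-a_k\le0 .
\]
Hence $|f|^{-2}=C(1-\varphi)$ on $\mathbb T$, where $C>0$ and $\varphi$ has
nonnegative, even Fourier coefficients with sum $\varphi(1)=1-1/C<1$. All
coefficients of the binomial series of $\sqrt{1-\varphi}$ after the first are
negative. So the nonconstant Fourier coefficients of $|G|^2=|f|^{-1}$ are
nonpositive and summable. As $G(1)=1$, we obtain
\[
|G(u)|^2=1+\sum_{k\ge1}m_k|1-u^k|^2\quad(u\in\mathbb T),\qquad m_k\ge0 .
\]
For square summable $W$ it follows that
\[
\|GW\|^2=\sum_n\|W_n\|^2+\sum_{k\ge1}m_k\sum_n\|W_n-W_{n-k}\|^2 .
\]
No term increases when $W$ is replaced by $U$, so $\|GU\|\le\|GW\|$.

For general $W$, the sequence $W^*=G^{-1}\Pi_KGW$ is square summable and agrees
with $W$ up to index $K$. With $U^*_n=NW^*_n$, causality gives
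\[
\|\Pi_KGU\|=\|\Pi_KGU^*\|\le\|GW^*\|=\|\Pi_KGW\|.\qedhere
\]
\end{proof}

\section{Main Results}

\subsection{Motivation: One Disc for Each Stored Vector}

Consider the inertial-like update $y_{n+1}=y_n+\theta(x_{n+1}-y_n)$ of a single
stored vector. It answers the input $x_{n+1}=u^{-n}$ with $y_n=g_\theta(u)u^{-n}$,
where
\[
g_\theta(u)=\frac{\theta u}{1-(1-\theta)u}.
\]
For small $\theta$, the function $g_\theta$ maps $\overline{\mathbb D}$ onto a
disc close to $\D[0,1]$. A convex combination of $d$ such functions with widely
separated parameters maps $\mathbb T$ close to a row of $d$ touching circles
that joins $1$ to $0$. By Lemma \ref{lem:chain}, the range of every other real
rational function of degree $d$ with the same normalization contains a row of
at most $d$ discs as well. We shall see that convergence confines this range to
an oval. The problem is then to count the discs needed to go from $1$ to $0$
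inside the oval.

\subsection{Conventions and Algorithms}

{\bf C1:} In this section the constants $\alpha_1,\alpha_2>0$ satisfy
\[
\alpha_1\alpha_2\ge1,\qquad\frac1{\alpha_1}+\frac1{\alpha_2}>2 .
\]
{\bf C2:} We put $c_i=1-\alpha_i$, $\ell_i=1-2\alpha_i=c_i^2-\alpha_i^2$, and
\[
r=\alpha_1\alpha_2,\qquad\ell=\ell_1\ell_2,\qquad b=2r-1-\ell=-2c_1c_2 .
\]
Condition C1 says that $\ell<1\le r$. Hence $b>0$, so one of the $\alpha_i$ is
greater than $1$ and the other is less than $1$. We also put
\[
\sigma=\frac{r-1}{r-\ell}\in[0,1),\qquad
\mu_0=\frac1{2\max\{\alpha_1,\alpha_2\}-1}\in(0,1),
\]
\begin{equation}\label{eq:R}
R(t)=(1-t)(1-\ell t)(1-\ell_1t)(1-\ell_2t)=(1+bt+\ell t^2)^2-4r^2t^2 .
\end{equation}
The polynomial $R$ is positive on $(-\mu_0,1)$ and has simple zeros at both
ends. For $s,t\in[-\mu_0,1]$ we define the {\it length}
\[
L(s,t)=\Big|\int_s^t\frac{dx}{\sqrt{R(x)}}\Big|,\qquad\text{and}\qquad
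h=L(\sigma,1).
\]

\noindent\rule{\textwidth}{.4pt}\\
{\bf Algorithm 3.1} (general stationary method with $d$ stored vectors)

{\bf Initialization:} Fix $M\in\mathbb R^{d\times d}$ and
$p,\theta\in\mathbb R^d$. Take any $y^1_0,\dots,y^d_0\in H$.

{\bf Iterative Step:} For $n\ge0$, compute
\[
w_n=\sum_{i=1}^dp_iy^i_n,\qquad x_{n+1}=Tw_n,\qquad
y^i_{n+1}=\sum_{j=1}^dM_{ij}y^j_n+\theta_ix_{n+1}.
\]
\rule{\textwidth}{.4pt}\\
{\bf Algorithm 3.2} (inertial-like method with $d$ running averages)

{\bf Initialization:} Fix $\theta_i\in(0,1)$ and $p_i>0$ with $\sum_ip_i=1$.
Take any $y^1_0,\dots,y^d_0\in H$.

{\bf Iterative Step:} For $n\ge0$, compute
\[
w_n=\sum_{i=1}^dp_iy^i_n,\qquad x_{n+1}=Tw_n,\qquad
y^i_{n+1}=y^i_n+\theta_i(x_{n+1}-y^i_n).
\]
\rule{\textwidth}{.4pt}

\vskip2mm
A method {\it solves} a class of operators if, for every $T$ in the class and
all initial vectors, $\{x_n\}$ converges weakly to a point of $\Fix T$. The
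coefficients may depend on the class but not on $T$. The {\it transfer
function} of Algorithm 3.1 is
\[
P(u)=u\,p^{\top}(I-uM)^{-1}\theta .
\]
By Cramer's rule it is a real rational function of degree at most $d$, and
$P(0)=0$.

\begin{remark}
Algorithm 3.1 imposes no sign conditions. It contains \eqref{eq:KM} with $d=1$
and \eqref{eq:TZ} with $d=2$, as well as relaxed and multi-step inertial
iterations of $T$ with constant parameters. Algorithm 3.2 is the case
$M=\operatorname{diag}(1-\theta_i)$, for which $P=\sum_ip_ig_{\theta_i}$.
\end{remark}

\subsection{The Lower Bound}

For $\nu\in\mathbb C$ let
\begin{equation}\label{eq:Phi}
\Phi(\nu)=1+b\re\nu+\ell|\nu|^2-2r|\nu|
=(1-|\nu|)(1-\ell|\nu|)-b(|\nu|-\re\nu).
\end{equation}
The oval mentioned above is $E=\{\nu:|\nu|\le1,\ \Phi(\nu)\ge0\}$. By the
second expression, $\Phi\le0$ on $\mathbb T$, and $\Phi<0$ on some annulus
$1<|\nu|<1+\eta$. On the real axis,
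\begin{equation}\label{eq:real}
\Phi(t)=(1-t)(1-\ell t)\quad(t\ge0),\qquad
\Phi(t)=(1-\ell_1t)(1-\ell_2t)\quad(t\le0).
\end{equation}
Hence $E\cap\mathbb R=[-\mu_0,1]$. For $0<\mu\le1$ we shall use the minorants
\begin{equation}\label{eq:Phimu}
\Phi_\mu(\nu)=1-r\mu+b\re\nu-\Big(\frac r\mu-\ell\Big)|\nu|^2
=\Phi(\nu)-\frac r\mu(|\nu|-\mu)^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:Phi1}
\Phi_1(\nu)=(1-\ell)\re(1-\nu)-(r-\ell)|1-\nu|^2 .
\end{equation}

The next lemma shows that all maximal discs in $E$ centered on the real axis
have diameters of the same length $L$. The use of such an invariant length
follows Jacobi's proof of Poncelet's closure theorem.

\begin{lemma}\label{lem:oval}
Let $-\mu_0\le s\le t\le1$.
\begin{itemize}
\item[(i)] $\D[s,t]\subset E$ if and only if $L(s,t)\le h$.
\item[(ii)] If $s>-\mu_0$ and $L(s,t)<h$, then $\Phi>0$ on
$\D[s,t]\setminus\{1\}$.
\end{itemize}
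\end{lemma}

\begin{proof}
Let $\mu_0\le\mu\le1$. Since $r/\mu>\ell$ and $\Phi_\mu(\mu)=\Phi(\mu)\ge0$,
the set $E_\mu=\{\Phi_\mu\ge0\}$ is a disc $\D[t_-(\mu),t_+(\mu)]$ containing
$\mu$, with continuous $t_-\le t_+$. As $\Phi\ge0$ on $E_\mu$, this disc misses
the annulus on which $\Phi<0$. Thus $E_\mu\subset E$. By \eqref{eq:real} and
\eqref{eq:Phi1},
\begin{equation}\label{eq:ends}
t_-(\mu_0)=-\mu_0,\qquad t_-(1)=\sigma,\qquad t_+(1)=1 .
\end{equation}

Let $\mu_0<\mu<1$. Then $\Phi_\mu(\mu)>0>\Phi_\mu(-\mu)$ by \eqref{eq:real}, so
$-\mu<t_-<\mu<t_+$. At $x=t_\pm$ we have $1+bx+\ell x^2=r(\mu+x^2/\mu)$, and
\eqref{eq:R} gives $R(x)=r^2(x^2-\mu^2)^2/\mu^2>0$. Therefore, at $x=t_\pm$,
\[
\frac{\partial\Phi_\mu(x)}{\partial\mu}=\frac{r(x^2-\mu^2)}{\mu^2}
=\pm\frac{\sqrt{R(x)}}\mu,\qquad
\frac{\partial\Phi_\mu(x)}{\partial x}=\mp\Big(\frac r\mu-\ell\Big)(t_+-t_-).
\]
Implicit differentiation yields
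\[
\frac{t_+'}{\sqrt{R(t_+)}}=\frac{t_-'}{\sqrt{R(t_-)}}
=\frac1{(r-\ell\mu)(t_+-t_-)} .
\]
So $L(t_-,t_+)$ is constant, and it equals $h$ by \eqref{eq:ends}. Since $t_-$
takes all values in $[-\mu_0,\sigma]$, the diameters of the discs $E_\mu$ are
exactly the subintervals of $[-\mu_0,1]$ of length $h$.

If $L(s,t)\le h$, then $[s,t]$ lies in such a diameter, and
$\D[s,t]\subset E_\mu\subset E$. Under the assumptions of (ii) we can arrange
that $t_-<s$, and that $t<t_+$ unless $t=1$. Then $\D[s,t]\setminus\{1\}$ lies
in the interior of $E_\mu$, where $\Phi\ge\Phi_\mu>0$.

If $L(s,t)>h$, the interior of $\D[s,t]$ contains some $E_\mu$ with
$\mu_0<\mu<1$. The circle $|\nu|=\mu$ passes through $\mu\in E_\mu$ and
$-\mu\notin E_\mu$, so it contains a point $\nu\in\D[s,t]\setminus E_\mu$.
There $\Phi(\nu)=\Phi_\mu(\nu)<0$, so $\nu\notin E$.
\end{proof}

\begin{theorem}\label{th:lower}
Assume {\bf C1}. Suppose that Algorithm 3.1 solves $\cl$, or just the class of
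its affine members on $\mathbb R$ and $\mathbb R^2$. Then
$P(\overline{\mathbb D})\subset E$ and
\begin{equation}\label{eq:count}
d\,L(\sigma,1)>L(0,1).
\end{equation}
\end{theorem}

\begin{proof}
{\bf Step 1.} We claim that if $\Phi(\nu)\le0$, then multiplication by $1/\nu$
on $\mathbb C=\mathbb R^2$ belongs to $\cl$. Multiplication by $t_i$ is
conically $\alpha_i$-averaged when $|t_i-c_i|\le\alpha_i$. So we need two such
numbers with $t_1t_2\nu=1$. By symmetry we may assume $\alpha_1>1$, so that
$\ell_1<0$. Expansion gives
\[
|\ell_1c_2\nu-c_1|^2-(\alpha_1+\ell_1\alpha_2|\nu|)^2=\ell_1\Phi(\nu)\ge0 .
\]
Hence
\[
\max_{|t_2-c_2|\le\alpha_2}|\ell_1\nu t_2-c_1|
=|\ell_1c_2\nu-c_1|-\ell_1\alpha_2|\nu|\ge\alpha_1 .
\]
Take a maximizer $t_2$ and put $\zeta=\nu t_2$. The identity
\[
|\ell_1\zeta-c_1|^2-\alpha_1^2=\ell_1\big(|1-c_1\zeta|^2-\alpha_1^2|\zeta|^2\big)
\]
shows that $|1-c_1\zeta|\le\alpha_1|\zeta|$. So $\zeta\ne0$, and $t_1=1/\zeta$
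is as required.

{\bf Step 2.} Let $0<|u|<1$, with $I-uM$ invertible, and suppose that
$\Phi(P(u))\le0$. Let $T$ be multiplication by $1/P(u)$. Then
\[
y_n=u^{-n}(I-uM)^{-1}\theta\in\mathbb C^d,\qquad w_n=u^{-n-1}P(u),\qquad
x_{n+1}=u^{-n-1}
\]
is an orbit of Algorithm 3.1 with $|x_n|\to\infty$, a contradiction. Thus
$\Phi(P(u))>0$ on $\mathbb D$ minus a finite set. This set is connected and
contains $0$, while $P(0)=0$ and $\Phi\le0$ on $\mathbb T$. Hence $|P|<1$ on
it. It follows that $P$ has no pole in $\overline{\mathbb D}$ and that
$P(\overline{\mathbb D})\subset E$.

{\bf Step 3.} On $H=\mathbb R$ take $T_2=I$ and $T_1w=w-\eta(w-1)$ with
$0<\eta<\min\{1,2\alpha_1\}$, and start from $y_0=0$. Then $x_n\to1$, and hence
$w_n\to1$. The recursion gives
\[
\sum_{n\ge0}w_nu^n=P(u)\sum_{n\ge0}x_{n+1}u^n
\]
for small $|u|$, and so for all $u\in\mathbb D$. Multiplying by $1-u$ and
letting $u\uparrow1$ gives $P(1)=1$.

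{\bf Step 4.} Lemma \ref{lem:chain} now gives $\xi_0=1,\xi_1,\dots,\xi_k$, with
$k\le d$, such that $\D[\xi_j,\xi_{j+1}]\subset E$. By Lemma \ref{lem:oval}(i),
$L(\xi_j,\xi_{j+1})\le h$. For an index $j$ with $\xi_j<0$ we obtain
$L(0,1)<L(\xi_j,1)\le jh\le dh$.
\end{proof}

\subsection{Convergence Analysis of Algorithm 3.2}

We now show that for Algorithm 3.2 a strict form of the condition
$P(\overline{\mathbb D})\subset E$ is sufficient, also for nonlinear operators.
For vectors $W,V,X$ in $H$ or its complexification, put
\[
Q_i(W,V)=\|V-c_iW\|^2-\alpha_i^2\|W\|^2,
\]
\[
q_\mu(W,X)=(1-r\mu)\|X\|^2+b\re\langle W,X\rangle-\Big(\frac r\mu-\ell\Big)\|W\|^2 .
\]
Conical averagedness of $T_i$ means that $Q_i(w-w',T_iw-T_iw')\le0$ for all
$w,w'$. Also, $q_\mu(\nu X,X)=\Phi_\mu(\nu)\|X\|^2$.

\begin{lemma}\label{lem:comp}
The function $\chi(\mu)=\alpha_2/(\alpha_2+\alpha_1\ell_2\mu)$ is smooth and
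positive on $[0,1]$, and for $0<\mu\le1$,
\begin{equation}\label{eq:key}
\frac{\alpha_2}{\alpha_1\mu}Q_1(W,V)+Q_2(V,X)\ge\chi(\mu)\,q_\mu(W,X).
\end{equation}
Moreover, every $T\in\cl$ has the following properties.
\begin{itemize}
\item[(i)] $\|Tw-z\|^2\le\|w-z\|^2+\frac b{1-\ell}\|w-Tw\|^2$ for $w\in H$ and
$z\in\Fix T$.
\item[(ii)] If $w_n\rightharpoonup w$ and $w_n-Tw_n\to0$, then $Tw=w$.
\end{itemize}
\end{lemma}

\begin{proof}
The denominator of $\chi$ is affine, with values $\alpha_2>0$ at $0$ and
$(1-\ell)/2>0$ at $1$. Put $\psi=\alpha_2/(\alpha_1\mu)$, so that
$\psi+\ell_2>0$. The left side of \eqref{eq:key} equals
\[
(\psi+\ell_2)\|V\|^2-2\re\langle V,\psi c_1W+c_2X\rangle+\psi\ell_1\|W\|^2+\|X\|^2 .
\]
Its minimum over $V$ is
\[
\frac{\psi}{\psi+\ell_2}\Big[(\ell-\psi\alpha_1^2)\|W\|^2+b\re\langle W,X\rangle
+\Big(1-\frac{\alpha_2^2}\psi\Big)\|X\|^2\Big],
\]
which is the right side. Since
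\begin{equation}\label{eq:q1}
2q_1(W,X)=(1-\ell)(\|X\|^2-\|W\|^2)-b\|W-X\|^2,
\end{equation}
(i) follows by taking $\mu=1$ and $(W,V,X)=(w-z,\,T_1w-T_1z,\,Tw-z)$.

For (ii), pass to a subsequence along which $v_n=T_1w_n\rightharpoonup v$. Weak
convergence gives
\begin{align*}
0&\ge Q_1(w_n-w,v_n-T_1w)=Q_1(w_n-w,v_n-v)+\|v-T_1w\|^2+o(1),\\
0&\ge Q_2(v_n-v,Tw_n-T_2v)=Q_2(v_n-v,Tw_n-w)+\|w-T_2v\|^2+o(1).
\end{align*}
Add these with weights $\alpha_2/\alpha_1$ and $1$, and use \eqref{eq:key} with
$\mu=1$. By \eqref{eq:q1}, $q_1(w_n-w,Tw_n-w)\to0$. Hence $v=T_1w$ and
$w=T_2v$.
\end{proof}

\begin{theorem}\label{th:conv}
Assume {\bf C1}. Suppose that the transfer function of Algorithm 3.2 satisfies,
for some $\delta>0$,
\begin{equation}\label{eq:crit}
\Phi(P(u))\ge\delta|1-u|^2\qquad(u\in\mathbb T).
\end{equation}
Then Algorithm 3.2 solves $\cl$. Moreover, for every $T$ in this class,
\[
\sum_n\|x_{n+1}-x_n\|^2<\infty,\qquad\sum_n\|w_n-Tw_n\|^2<\infty .
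\]
\end{theorem}

\begin{proof}
Write $T_i=c_iI+\alpha_iN_i$ with $N_i$ nonexpansive. Fix $z\in\Fix T$ and put
\[
W_n=w_n-z,\qquad V_n=T_1w_n-T_1z,\qquad X_n=x_{n+1}-z,
\]
\[
U_n=N_1w_n-N_1z,\qquad Y_n=N_2T_1w_n-N_2T_1z .
\]
With $e_n=\sum_ip_i(1-\theta_i)^n(y^i_0-z)$, these sequences satisfy
\begin{equation}\label{eq:loop}
V=c_1W+\alpha_1U,\qquad X=c_2V+\alpha_2Y,\qquad W=PX+e .
\end{equation}
We have $P(u)=uf(u)$ with $f$ as in Lemma \ref{lem:mult}. So $0<|P|\le1$ and
$|G|^2=1/|P|$ on $\mathbb T$. That lemma, applied to $N=N_1(z+\cdot)-N_1z$,
gives \eqref{eq:mult}. Also $\|Y_n\|\le\|V_n\|$.

{\bf Step 1.} We continue a finite part of the orbit to square summable
sequences. On $\mathbb T$, \eqref{eq:crit} gives
$1+b\re P\ge|P|(2r-\ell|P|)\ge0$. By the minimum principle,
$1-c_1c_2P=1+\frac b2P$ has real part at least $\frac12$ on
$\overline{\mathbb D}$. Fix $K$ and define
\[
U^*=G^{-1}\Pi_KGU,\qquad Y^*=\Pi_KY,\qquad
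W^*=(1-c_1c_2P)^{-1}\big(P(c_2\alpha_1U^*+\alpha_2Y^*)+e\big),
\]
and then $V^*=c_1W^*+\alpha_1U^*$ and $X^*=c_2V^*+\alpha_2Y^*$. The starred
sequences are square summable and satisfy \eqref{eq:loop}. By causality they
agree with the original ones up to index $K$. Consequently
\[
\|GU^*\|=\|\Pi_KGU\|\le\|\Pi_KGW\|\le\|GW^*\|,\qquad\|Y^*\|\le\|V^*\| .
\]
By Parseval's identity, these two inequalities imply
\begin{equation}\label{eq:int}
\int_{\mathbb T}\Big[\frac{\alpha_2}{\alpha_1|P|}
Q_1(\widehat{W^*},\widehat{V^*})+Q_2(\widehat{V^*},\widehat{X^*})\Big]\le0 .
\end{equation}

{\bf Step 2.} We bound the increments. At each $u\in\mathbb T$ apply
\eqref{eq:key} with $\mu=|P(u)|$. For this choice $\Phi_\mu(P)=\Phi(P)$. As
$\widehat{W^*}=P\widehat{X^*}+\widehat e$, the integrand in \eqref{eq:int} is
at least
\[
\chi(|P|)\,\Phi(P)\,\|\widehat{X^*}\|^2+\re\langle F,\widehat{X^*}\rangle
-\chi(|P|)\Big(\frac r{|P|}-\ell\Big)\|\widehat e\|^2,
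\]
where $F=\chi(|P|)\big(b-2(r/|P|-\ell)\overline P\big)\widehat e$. Neither $F$
nor the last term depends on $K$, and both are smooth on $\mathbb T$. In
particular, the Fourier coefficients $F_n$ of $F$ decay faster than any power
of $n$.

Put $S=\sum_{n\ge0}\|X^*_n-X^*_{n-1}\|^2=\int_{\mathbb T}|1-u|^2\|\widehat{X^*}\|^2$,
which is finite. Since $X^*_{-1}=0$, we have $\|X^*_n\|\le\sqrt{(n+1)S}$. Hence
\[
\Big|\int_{\mathbb T}\langle F,\widehat{X^*}\rangle\Big|
\le\sqrt S\sum_{n\ge0}\sqrt{n+1}\,\|F_n\| .
\]
Now \eqref{eq:crit} and \eqref{eq:int} give $S\le C(\sqrt S+1)$ with $C$
independent of $K$. So $S$ is bounded uniformly in $K$, and letting
$K\to\infty$ proves that $\sum_n\|x_{n+1}-x_n\|^2<\infty$.

{\bf Step 3.} For $n\ge1$ and each $i$,
\[
x_{n+1}-y^i_n=(1-\theta_i)(x_n-y^i_{n-1})+(x_{n+1}-x_n).
\]
Thus $\{x_{n+1}-y^i_n\}$ is square summable, and so is $\{x_{n+1}-w_n\}$. Put
\[
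\Gamma_n=\sum_i\frac{p_i}{\theta_i}\|y^i_n-z\|^2 .
\]
Convexity of $\|\cdot\|^2$, used twice, and Lemma \ref{lem:comp}(i) give
\begin{align*}
\Gamma_{n+1}-\Gamma_n&\le\|x_{n+1}-z\|^2-\sum_ip_i\|y^i_n-z\|^2\\
&\le\|x_{n+1}-z\|^2-\|w_n-z\|^2\le\frac b{1-\ell}\|w_n-x_{n+1}\|^2 .
\end{align*}
The right side is summable, so $\Gamma_n$ converges and all the sequences are
bounded. As $x_{n+1}-y^i_n\to0$ for each $i$, the limit of $\|x_n-z\|$ exists.
This holds for every $z\in\Fix T$. The sequences $\{x_n\}$ and $\{w_n\}$ have
the same weak sequential cluster points, and these lie in $\Fix T$ by Lemma
\ref{lem:comp}(ii). Lemma \ref{lem:opial} finishes the proof.
\end{proof}

It remains to turn a row of discs into parameters that satisfy
\eqref{eq:crit}.

\begin{lemma}\label{lem:scales}
Let $1=\xi_0>\xi_1>\dots>\xi_d=0$. Suppose that $\xi_1>\sigma$ and that
$\Phi>0$ on $\D[\xi_i,\xi_{i-1}]\setminus\{1\}$ for $1\le i\le d$. Then for all
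sufficiently small $\varepsilon>0$, condition \eqref{eq:crit} holds for the
parameters
\begin{equation}\label{eq:par}
p_i=\xi_{i-1}-\xi_i,\qquad\theta_i=\varepsilon^{d+1-i}.
\end{equation}
\end{lemma}

\begin{proof}
For $u\in\mathbb T\setminus\{1\}$ put $\zeta=1/u-1$ and
$g_i=g_{\theta_i}(u)=\theta_i/(\theta_i+\zeta)$. Since $\re(1/\zeta)=-\frac12$,
\begin{equation}\label{eq:g}
\re(1-g_i)=\Big(1-\frac{\theta_i}2\Big)|1-g_i|^2>0,\qquad
\frac{1-g_{i+1}}{g_{i+1}}=\varepsilon\,\frac{1-g_i}{g_i}.
\end{equation}
So $1-P$ vanishes on $\mathbb T$ only at $u=1$, where
$P'(1)=\sum_ip_i/\theta_i>0$. It therefore suffices to show that, for small
$\varepsilon$, the quotient $\Phi(P)/|1-P|^2$ has a positive infimum on
$\mathbb T\setminus\{1\}$.

Otherwise there are $\varepsilon_k\to0$ and $u_k\in\mathbb T\setminus\{1\}$ for
which the quotient is at most $1/k$. Along a subsequence each $g_i$ has a limit
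$g_i^\infty$, which lies in $\D[0,1]$ by the first identity in \eqref{eq:g}.
Let $j$ be the first index with $g_j^\infty\ne0$, or $j=d$ if there is none.
By the second identity, $g_i^\infty=1$ for $i>j$. Hence
\[
P(u_k)\to\nu=\xi_j+p_jg_j^\infty\in\D[\xi_j,\xi_{j-1}].
\]

{\bf Case 1.} If $\nu\ne1$, the quotient tends to $\Phi(\nu)/|1-\nu|^2>0$, a
contradiction.

{\bf Case 2.} If $\nu=1$, all $g_i$ tend to $1$. By \eqref{eq:g},
$1-g_i=o(1-g_1)$ for $i>1$, and so
\[
|1-P|\sim p_1|1-g_1|,\qquad\re(1-P)\ge p_1(1-\theta_1/2)|1-g_1|^2 .
\]
By $\Phi\ge\Phi_1$ and \eqref{eq:Phi1}, the lower limit of the quotient is at
least $(1-\ell)/p_1-(r-\ell)$. This is positive because
$p_1<1-\sigma=(1-\ell)/(r-\ell)$, again a contradiction.
\end{proof}

\begin{theorem}\label{th:main}
Assume {\bf C1}. Some instance of Algorithm 3.1 with $d$ stored vectors solves
$\cl$ if and only if $d\ge d^*(\alpha_1,\alpha_2)$, where
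\begin{equation}\label{eq:dstar}
d^*(\alpha_1,\alpha_2)=1+\left\lfloor\int_0^1\frac{dt}{\sqrt{R(t)}}\bigg/
\int_\sigma^1\frac{dt}{\sqrt{R(t)}}\right\rfloor .
\end{equation}
In that case one can use Algorithm 3.2 with the parameters \eqref{eq:par},
where the $\xi_i$ divide $[0,1]$ into $d$ parts of equal length $L$ and
$\varepsilon$ is sufficiently small.
\end{theorem}

\begin{proof}
The condition $d\ge d^*$ is \eqref{eq:count}, so it is necessary by Theorem
\ref{th:lower}. If it holds, each part has length $L(0,1)/d<h$. Then
$\xi_1>\sigma$, and Lemma \ref{lem:oval}(ii) gives the other hypothesis of
Lemma \ref{lem:scales}. Theorem \ref{th:conv} applies.
\end{proof}

\begin{remark}\label{rem:two}
Under C1 we always have $d^*\ge2$, and
\begin{equation}\label{eq:two}
d^*=2\quad\Longleftrightarrow\quad r(r-1)^2<(r-\ell)^2 .
\end{equation}
Indeed, $d^*=2$ means $L(0,\sigma)<h$. By \eqref{eq:Phimu}, the disc $E_\mu$
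with $t_-=0$ has $\mu=1/r$ and $t_+=b/(r^2-\ell)$. So the condition is
$\sigma<b/(r^2-\ell)$, which rearranges to \eqref{eq:two}.
\end{remark}

\section{Applications}

\subsection{Forward-Backward Splitting}

For the operator \eqref{eq:T} the oval is an ellipse and the integrals are
elementary. This answers Question 1.1.

\begin{theorem}\label{th:FB}
Let $\gamma,\tau>0$ and $d\ge1$. Consider the class of operators \eqref{eq:T}
with $A$ maximal monotone, $B$ $\gamma$-cocoercive and $\Omega\ne\emptyset$.
Some instance of Algorithm 3.1 with $d$ stored vectors solves this class if and
only if
\[
\tau<\frac\gamma{\sin^2\frac\pi{4d+2}} .
\]
In that case, for all $\varepsilon>0$ below a bound depending only on $d$ and
$\tau/\gamma$, it is solved by Algorithm 3.2 with
\begin{equation}\label{eq:weights}
p_i=2\tan\frac\pi{4d+2}\,\sin\frac{(2i-1)\pi}{2d+1},\qquad
\theta_i=\varepsilon^{d+1-i}.
\end{equation}
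\end{theorem}

\begin{proof}
Put $\lambda=\tau/\gamma$. By Facts 1 and 2 the class is
$\mathcal T(\lambda/2,1/2)$. Let first $\lambda\ge4$. Then C1 holds, with
\[
r=\frac\lambda4,\qquad\ell=0,\qquad\sigma=1-\frac4\lambda,\qquad
R(t)=(1-t)(1+(\lambda-1)t).
\]
Write $\lambda=1/\sin^2\beta$ with $0<\beta\le\pi/6$, and substitute
$t=1-\sin^2\phi/\cos^2\beta$ with $0\le\phi\le\pi/2$. Then
$|dt|/\sqrt{R(t)}=2\tan\beta\,d\phi$. The points $t=1,\sigma,0$ correspond to
$\phi=0,\,2\beta,\,\pi/2-\beta$. So \eqref{eq:count} reads
$2d\beta>\pi/2-\beta$, that is, $\lambda<\lambda_d$. Theorem \ref{th:lower}
gives necessity.

Next let $4\le\lambda<\lambda_d$. With $\beta_d=\pi/(4d+2)$, put
$\xi_i=1-\sin^2(2i\beta_d)/\cos^2\beta_d$. Then $\xi_0=1$, $\xi_d=0$, and the
differences $\xi_{i-1}-\xi_i$ are the weights \eqref{eq:weights}. For the
parameter $\lambda_d$, each interval $[\xi_i,\xi_{i-1}]$ has length $h$, so
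$\Phi\ge0$ on its disc by Lemma \ref{lem:oval}(i). Here
\[
\Phi(\nu)=1-\re\nu-\frac\lambda2(|\nu|-\re\nu).
\]
Lowering the parameter from $\lambda_d$ to $\lambda$ strictly increases $\Phi$
off $[0,\infty)$, and $\Phi>0$ on $[0,1)$. Also $\xi_1=1-4/\lambda_d>\sigma$.
So Lemma \ref{lem:scales} and Theorem \ref{th:conv} apply.

Finally let $\lambda<4$. For $d\ge2$ the class is contained in the class with
$\lambda=4$, which has just been treated. For $d=1$ the algorithm is
\eqref{eq:KM}, and Remark \ref{rem:known} applies.
\end{proof}

The general formula covers backward operators with other constants. An operator
$A$ is {\it $\rho$-comonotone} if $\langle x-y,u-v\rangle\ge\rho\|u-v\|^2$
whenever $u\in Ax$ and $v\in Ay$. For $\rho<0$ it need not be monotone. By
\cite{BMW}, for $\rho>-1$ the resolvents $(I+A)^{-1}$ of maximal
$\rho$-comonotone operators are exactly the conically
$\frac1{2(1+\rho)}$-averaged operators.

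\begin{theorem}
Let $\gamma>0$, $\rho>-\gamma$ and $\tau>\max\{0,-\rho\}$. Consider the class
of operators \eqref{eq:T} with $A$ maximal $\rho$-comonotone, $B$
$\gamma$-cocoercive and $\Omega\ne\emptyset$. The least $d$ for which Algorithm
3.1 can solve this class is $1$ if $\tau^2<4\gamma(\tau+\rho)$, and is
$d^*\big(\frac\tau{2\gamma},\frac\tau{2(\tau+\rho)}\big)$ otherwise.
\end{theorem}

\begin{proof}
The operator $\tau A$ is maximal $\rho/\tau$-comonotone, and again
$\Fix T=\Omega$. So the class is $\cl$ with the stated constants. They satisfy
$1/\alpha_1+1/\alpha_2=2+2(\gamma+\rho)/\tau>2$. Apply Remark \ref{rem:known}
if $\alpha_1\alpha_2<1$, and Theorem \ref{th:main} otherwise.
\end{proof}

\subsection{Douglas--Rachford Splitting}

Let $\kappa_1>\kappa_2>0$, and suppose that $A-\kappa_1I$ and $B+\kappa_2I$ are
maximal monotone. Both operators may now be set-valued. For
$0<\tau<1/\kappa_2$ put
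\begin{equation}\label{eq:DR}
T=S_BS_A,\qquad S_A=2J^A_\tau-I,\qquad S_B=2J^B_\tau-I .
\end{equation}
Then $\Omega=J^A_\tau(\Fix T)$ \cite[Fact 2.1]{GM}, and \eqref{eq:KM} is the
relaxed Douglas--Rachford method.

\begin{theorem}\label{th:DR}
Let $\kappa_1>\kappa_2>0$ and $0<\tau<1/\kappa_2$. Consider the class of
operators \eqref{eq:DR} with $\Omega\ne\emptyset$. The least $d$ for which
Algorithm 3.1 can solve this class is $1$ if $\tau<1/\kappa_2-1/\kappa_1$, and
is $d^*\big(\frac1{1+\tau\kappa_1},\frac1{1-\tau\kappa_2}\big)$ otherwise.
\end{theorem}

\begin{proof}
Put $\alpha_1=1/(1+\tau\kappa_1)$ and $\alpha_2=1/(1-\tau\kappa_2)$. We have
$J^A_\tau x=J^{A-\kappa_1I}_{\alpha_1\tau}(\alpha_1x)$. By Fact 2, $J^A_\tau$
therefore runs through exactly the operators $\frac{\alpha_1}2(I+N)$ with $N$
nonexpansive. So $T_1=-S_A$ runs through the conically $\alpha_1$-averaged
operators. In the same way $T_2=S_B\circ(-I)$ runs through the conically
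$\alpha_2$-averaged operators; this change of signs is taken from \cite{GM}.
Hence the class is $\cl$. Here
$1/\alpha_1+1/\alpha_2=2+\tau(\kappa_1-\kappa_2)>2$, and $\alpha_1\alpha_2<1$
if and only if $\tau<1/\kappa_2-1/\kappa_1$. Apply Remark \ref{rem:known} and
Theorem \ref{th:main}.
\end{proof}

\section{Numerical Examples}

The examples below are exact calculations.

\vskip2mm
{\bf Example 5.1.} Let $H=\mathbb C=\mathbb R^2$, $Ax=\frac i{12}x$ and
$Bx=\frac{1-3i}{10}x$. Then $A$ is maximal monotone, $B$ is $1$-cocoercive and
$\Omega=\{0\}$. For $\tau=6$, the operator \eqref{eq:T} is multiplication by
$t=(26+32i)/25$. Since $\re t>1$, every step of \eqref{eq:KM} with $\theta>0$
increases the norm of a nonzero vector. For \eqref{eq:TZ} with
$\theta\in[0,1]$, the roots $\zeta_1,\zeta_2$ of
$\zeta^2-t\theta\zeta-t(1-\theta)$ satisfy
\[
\re\Big(\frac1{1-\zeta_1}+\frac1{1-\zeta_2}\Big)
=\theta+(2-\theta)\re\frac1{1-t}<1 .
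\]
A root in $\overline{\mathbb D}$ contributes at least $\frac12$ to the left
side. So one root lies outside $\overline{\mathbb D}$, and \eqref{eq:TZ} has an
exponentially growing orbit for every such $\theta$.

\vskip2mm
{\bf Example 5.2.} The following method also stores two vectors:
\begin{equation}\label{eq:ex}
x_{n+1}=T\Big(\frac{y^1_n+y^2_n}2\Big),\qquad
y^1_{n+1}=\frac{19y^1_n+x_{n+1}}{20},\qquad
y^2_{n+1}=\frac{y^2_n+x_{n+1}}2 .
\end{equation}
We show that it converges weakly on every solvable problem \eqref{eq:problem},
for every $\tau\le6\gamma$. It is enough to treat $\tau=6\gamma$, where
$\Phi(\nu)=1+2\re\nu-3|\nu|$. With $s=(1-u)/(1+u)$ we have $P=a/m$, where
\[
a=(1-s)(1+21s),\qquad m=(1+3s)(1+39s).
\]
On $\mathbb T$ the variable $s$ is imaginary. With $x=|s|^2$,
\[
\Phi(P)=\frac{3\,(1+1006x+2925x^2-|am|)}{|m|^2},
\]
\[
(1+1006x+2925x^2)^2-|am|^2=8x\,(5+40937x-105021x^2+314847x^3).
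\]
The last factor is positive for $x\ge0$, because
$105021^2<4\cdot40937\cdot314847$. Hence $\Phi(P)>0$ for $0<x<\infty$, and
$\Phi(P)\sim60x$ as $x\to0$. At $u=-1$ we have $P=-7/39$ and $\Phi(P)=4/39$.
Thus \eqref{eq:crit} holds, and Theorem \ref{th:conv} applies.

\vskip2mm
{\bf Example 5.3.} In Theorem \ref{th:DR} take $\kappa_1=2$ and $\kappa_2=1$,
so that $0<\tau<1$. One stored vector suffices exactly for $\tau<\frac12$. For
larger steps, $r=1/((1+2\tau)(1-\tau))$ and $\sigma=(2\tau-1)/(2\tau+1)$. By
\eqref{eq:two}, two stored vectors suffice exactly when
$8\tau^3+4\tau^2-2\tau<9$, that is, for $\tau<0.965\ldots$.

\section{Conclusion}

For stationary methods with one evaluation of $T$ per iteration, we have found
the exact relation between the forward-backward step and the storage.

(i) The two vectors stored by the inertial-like method can support every step
below $(6+2\sqrt5)\gamma$, and no other. With $d$ vectors the threshold is
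$\gamma/\sin^2\frac\pi{4d+2}$.

(ii) Negative coefficients and coupling between the stored vectors do not raise
the threshold. It is reached by a convex combination of running averages.

(iii) Affine problems in dimension at most two already force the lower bound,
and the matching methods converge for nonlinear operators in every real Hilbert
space. The same holds for formula \eqref{eq:dstar} under C1.

These results concern convergence, and we do not claim that long steps are
faster: the parameters $\theta_i$ in \eqref{eq:par} are small. The lower bound
does not cover coefficients that change with $n$, or methods with separate
access to the two factors of $T$. We do not know an analogue of
\eqref{eq:dstar} for three or more factors.

\end{document}
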